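# The Price of Independent Sampling in Epidemic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Epidemic Learning (de Vos et al., NeurIPS 2023), each of $n$ nodes sends its model to $s$ random peers per round. The known guarantee is weaker when nodes choose their peers independently (EL-Local) than when a coordinator draws an $s$-regular graph (EL-Oracle). We determine how much of this gap can be closed by changing the aggregation weights. We find the minimax rate, up to universal constants, over all memoryless linear rules that treat the nodes symmetrically, allowing negative weights, message headers, and time-varying rules and step-sizes. The oracle's rate is attainable for all problem parameters if and only if $s=\Omega(\sqrt n)$. It is attained by a new rule, EL-Witness, which preserves the network average exactly on a directed random graph, with no replies and no auxiliary state. For smaller $s$ and strongly heterogeneous data, the optimal number of transient iterations rises from $n^3/s^2$ to $n^5/s^6$, and then to $n^7/s^{12}$ below $s=n^{1/3}$.

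## 1 Introduction

Decentralized SGD alternates local gradient steps with averaging among a few neighbors [2, 3]. Its analysis usually relies on averaging leaving the mean of all models unchanged. This is easy to arrange on an agreed undirected graph, and much harder when every node picks its recipients on its own.

De Vos et al. [1] study both situations. In EL-Oracle, a coordinator supplies a fresh $s$-regular graph in every round. In EL-Local, each node pushes its model to $s$ independently sampled peers and averages whatever arrives. The mean then drifts, and in their bound the noise level $\sigma^2$ of the leading term becomes $\sigma^2+\mathcal O(\mathcal H^2/s)$, where $\mathcal H$ measures data heterogeneity. With exact gradients, the guarantee degrades from $T^{-2/3}$ to $T^{-1/2}$ after $T$ rounds.

This paper asks whether the loss comes from independent sampling or from the choice of weights. To see why weights matter, take three nodes with links $l\to j$, $l\to i$ and $j\to i$. There is no directed cycle, so no nontrivial nonnegative averaging on these links preserves the mean. However, $i$ holds the models of both $l$ and $j$. If $j$ moves towards $l$, then $i$ can make the opposite move, and the mean stays fixed. We show that such triangles give the best possible mean-preserving rule, up to constants.

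**Our contributions.**

- We design **EL-Witness**, which keeps the sampling of EL-Local, adds $s$ node identifiers to each message, and preserves the mean exactly. It mixes like an oracle with sample size $\min\{s,s^3/n\}$, and we prove that this is optimal. Without negative weights, or without headers, a mean-preserving rule removes only an $\mathcal O(s^2/n)$ fraction of the disagreement per round (Theorem 2).
- We sharpen the guarantee of unmodified EL-Local, replacing $\mathcal H^2/s$ by $\mathcal H^2/s^2$ in the leading term.
- We prove a **lower bound matching every term** of the better of these two guarantees (Theorem 1). No interpolation between the rules, other choice of weights, or step-size schedule improves it. The proof rests on an exact identity linking mixing speed to drift. Table 1 lists the consequences.

**Table 1.** Rounds needed before the centralized term $\sqrt{L\Delta_0\sigma^2/(nT)}$ dominates the rate. The common factor $L\Delta_0(\sigma^2+\mathcal H^2)^2/\sigma^6$ is omitted.

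| Method | Regime | Transient iterations |
|---|---|---|
| EL-Oracle [1] | any | $\mathcal O(n^3/s^2)$ |
| EL-Local [1] | $s\gtrsim \mathcal H^2/\sigma^2$ | $\mathcal O(n^3/s^2)$ |
| Best local rule (this paper) | $s\ge \mathcal H/\sigma$ or $s\ge n^{1/2}$ | $\Theta(n^3/s^2)$ |
| Best local rule (this paper) | $s\ll \mathcal H/\sigma$ and $n^{1/3}\le s\le n^{1/2}$ | $\Theta(n^5/s^6)$ |
| Best local rule (this paper) | $s\ll \mathcal H/\sigma$ and $s\le n^{1/3}$ | $\Theta(n^7/s^{12})$ |

## 2 Aggregation without Coordination

### 2.1 Problem statement

The nodes minimize $F=\frac1n\sum_{i\in[n]} f^{(i)}$ over $\mathbb R^d$, starting from a common point $x_0$. Throughout, $1\le s\le (n-1)/2$ and

$$\theta:=\frac{s}{n-1},\qquad \lambda:=\frac{s^2}{n-1},\qquad p:=\frac{s^3}{n-1}.$$

In round $t$, node $j$ computes $y^{(j)}=x^{(j)}_t-\gamma_t g^{(j)}_t$, where $g^{(j)}_t$ is a stochastic gradient of $f^{(j)}$ at $x_t^{(j)}$. It sends $y^{(j)}$ to a uniformly random $s$-subset $O_j$ of $[n]\setminus\{j\}$, drawn independently of the other nodes. Let $S_i=\{j: i\in O_j\}$ be the set of senders to $i$, and put $O_j^+=O_j\cup\{j\}$ and $S_i^+=S_i\cup\{i\}$. Node $i$ then sets $x^{(i)}_{t+1}=\sum_j W_{ij}\,y^{(j)}$. EL-Local uses

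$$W_{ij}=1/|S_i^+|\quad\text{for } j\in S_i^+. \tag{1}$$

We allow any of the following replacements for (1).

**Definition 1.** A *local rule* is a square-integrable random matrix $W\in\mathbb R^{n\times n}$, depending on the samples $(O_j)$ and on an independent seed $\omega$, such that:

1. every row sums to one, and $W_{ij}=0$ for $j\notin S_i^+$;
2. row $i$ is determined by the *view* $\mathcal V_i=(\omega,S_i,(O_j)_{j\in S_i^+})$;
3. the law of $W$ is invariant under relabeling the nodes.

The rule is *conservative* if every column also sums to one almost surely. It is *header-free* if row $i$ is determined by $(\omega,S_i,O_i)$.

Weights may be negative. Condition 2 lets a sender attach any header computed from its sample and its coins. Condition 3 excludes roles assigned in advance.

A *method* specifies a local rule and a deterministic step-size $\gamma_t\in[0,2/L]$ for each round, where $L$ is the smoothness constant. These choices may depend on $T$ and on all problem constants. Peer samples, seeds and data are drawn independently, and afresh in every round.

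### 2.2 Description of EL-Witness

Call $(l,j,i)$ a *witnessed triple* if $j\in O_l$ and $i\in O_j\cap O_l^+$. This is the triangle from the introduction, or a pair of opposite links when $i=l$. For each such triple, $j$ adds $h(y^{(l)}-y^{(j)})$ to its model and the witness $i$ subtracts the same vector. We take

$$K:=9\Big(\frac1s+\frac1p\Big),\qquad h:=\frac{n-1}{n(p+\lambda)(1+K)}.$$

**Algorithm 1: one round of EL-Witness at node $i$.**

1. Compute $y^{(i)}=x^{(i)}_t-\gamma g^{(i)}_t$ and sample $O_i$.
2. Send $(y^{(i)},O_i)$ to every node of $O_i$.
3. After receiving $(y^{(l)},O_l)$ for all $l\in S_i$, set

$$x^{(i)}_{t+1}=y^{(i)}+h\sum_{l\in S_i}|O_i\cap O_l^+|\,(y^{(l)}-y^{(i)})-h\sum_{l\in S_i^+}\ \sum_{j\in S_i\cap O_l}(y^{(l)}-y^{(j)}). \tag{2}$$

The first sum collects the triples in which $i$ is the middle node, and the second those in which it is the witness. Both are computed from the view of $i$. The two contributions of each triple cancel in the network sum, so (2) is a conservative local rule.

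## 3 Theoretical Analysis

### 3.1 The minimax rate

We use the problem class and the error criterion of [1].

**Assumption 1 (Smoothness).** Each $\nabla f^{(i)}$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta_0$, where $L,\Delta_0>0$.

**Assumption 2 (Noise).** Given the past, the stochastic gradients are independent and unbiased, each with variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For every $x$, $\frac1n\sum_i\|\nabla f^{(i)}(x)-\nabla F(x)\|^2\le\mathcal H^2$.

The error of a method on an instance is

$$\frac1{nT}\sum_{i\in[n]}\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t^{(i)})\|^2 .$$

Let $\mathcal E^*$ be the infimum over methods of the supremum of this error over instances. With $\delta:=L\Delta_0/T$ and $\chi:=1/p+1/p^2$, define

$$R_0:=\sqrt{\frac{\delta\sigma^2}{n}}+\sqrt[3]{\frac{\delta^2(\sigma^2+\mathcal H^2)}{s}}+\delta,\qquad R_1:=\sqrt{\frac{\delta\mathcal H^2}{ns^2}},\qquad R_2:=\sqrt[3]{\chi\,\delta^2\mathcal H^2}.$$

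Here $R_0$ is the rate proved for EL-Oracle in [1].

> **Theorem 1.** For all $T\ge1$ and $1\le s\le(n-1)/2$, with universal constants,
> $$\mathcal E^*=\Theta\Big(\min\big\{L\Delta_0,\ R_0+\min\{R_1,R_2\}\big\}\Big).$$
> **a)** The upper bound is attained by EL-Local or EL-Witness with a constant step-size. For all parameters, EL-Local attains $\mathcal O(R_0+R_1)$.
>
> **b)** The lower bound already holds for one-dimensional convex quadratics.

A method therefore has two options. It can let the mean drift and pay $R_1$, or preserve the mean, mix more slowly, and pay $R_2$.

Our second theorem isolates the latter cost. The *contraction factor* $\rho$ of a rule is the factor by which one aggregation multiplies the disagreement $\sum_i\|y^{(i)}-\bar y\|^2$ in expectation. It does not depend on the input (Lemma 1).

> **Theorem 2.** **a)** Every conservative local rule with $\rho<1$ satisfies
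> $$\frac{\rho}{1-\rho}\ge\max\Big\{\frac1{4s},\ \frac{n-1}{25s^3}\Big\}.$$
> EL-Witness has $\rho<1$ and $\frac{\rho}{1-\rho}\le 9\big(\frac1s+\frac{n-1}{s^3}\big)$.
>
> **b)** A conservative local rule that is nonnegative or header-free has $1-\rho\le 4s^2/(n-1)$.

**Remark 1.** The proof of the lower bound $\Omega(\min\{L\Delta_0,R_0\})$ uses only conditions 1 and 3, fresh randomness in each round, and $\sum_i|S_i|=ns$. It therefore also shows that the guarantee of [1] is tight for EL-Oracle on a randomly relabeled regular graph.

### 3.2 Discussion and comparison to prior results

**When coordination is unnecessary.** We always have $R_2\le(s\chi)^{1/3}R_0$. For $\sigma=0<\mathcal H$ and large $T$, Theorem 1 gives $\mathcal E^*/R_0=\Theta(1+(s\chi)^{1/3})$. Since

$$s\chi=\frac{n-1}{s^2}+\frac{(n-1)^2}{s^5},$$

independent sampling matches the oracle for all parameters exactly when $s=\Omega(\sqrt n)$.

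**Linear speed-up.** The bound of [1] suggests $s\approx\mathcal H^2/\sigma^2$ to offset heterogeneity in EL-Local. By Theorem 1, $s\approx\mathcal H/\sigma$ suffices. Moreover, whenever $R_1\le R_2$, no method improves on plain averaging by more than a constant factor.

**Transient iterations.** We count the rounds until $\sqrt{\delta\sigma^2/n}$ dominates $R_0+\min\{R_1,R_2\}$. This benchmark is stricter than the one used for EL-Local in [1], which allows $\mathcal H$ in the leading term.

The ratio of $R_1$ to the benchmark is $\mathcal H/(s\sigma)$ for every $T$. When this ratio is large, the benchmark is reached only once $R_2$ falls below it. A term $\sqrt[3]{C\delta^2}$ does so at $T=L\Delta_0C^2n^3/\sigma^6$. In the units of Table 1, the transient time is then of order

$$n^3\Big(\frac1s+\chi\Big)^2=\Theta\Big(\frac{n^3}{s^2}+\frac{n^5}{s^6}+\frac{n^7}{s^{12}}\Big).$$

## 4 Related Work

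**Decentralized SGD.** The closest work is [1]. Our upper bound follows its drift-and-descent argument and that of Koloskova et al. [3], with new mixing estimates. Takezawa et al. [4] recently refined the rates for fixed symmetric matrices. Lower bounds are known for transient times under strong convexity [5, 6] and for general algorithms on a given mixing matrix [7]. These results do not address which matrices uncoordinated nodes can produce. Pairing a flat quadratic with a curved one is a standard way to constrain step-sizes, and our heterogeneous instance is of the type used in [3].

**Preserving the mean in expectation.** Fagnani and Zampieri [8] and Frasca and Hendrickx [9] bound the drift of randomized averaging from above. The latter point to a trade-off between speed and accuracy. Lemma 2 gives a lower bound on that trade-off for every local rule. Olshevsky and Tsitsiklis [10] prove a different limitation of memoryless averaging, on fixed graphs.

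**Directed graphs.** Push-sum [11, 12], surplus consensus [13] and pull-with-memory [14] recover the exact mean by carrying extra state. Push-pull also carries state, and its leading stochastic term on time-varying graphs is characterized in [15]. Weight balancing [16] iterates on a fixed graph. Negative weights appear in [13], and Xiao and Boyd [17] use them to accelerate averaging. We know of no earlier rule that balances an independently sampled directed graph in one round through common recipients.

## 5 Conclusions

We determined the best rate obtainable by reweighting EL-Local. Plain averaging and EL-Witness together attain it, and coordination stops helping at $s\approx\sqrt n$. The lower bound concerns the time-averaged error of the local models. It does not cover auxiliary state, persistent roles, or weights that depend on model values. EL-Witness assumes reliable delivery within a round, and we have not evaluated it experimentally.

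# Appendix

**Organization.** Appendix A states five lemmas and derives both theorems from them. Appendix B proves the lemmas.

## A Proof of the Theorems

**Notation.** Let $P=I-\frac1n\mathbf 1\mathbf 1^\top$, and let $c=W^\top\mathbf 1-\mathbf 1$ be the vector of column imbalances. Matrix norms are Frobenius norms. Models are stacked as rows, and a bar denotes the average over nodes.

### A.1 Proof steps

**Three parameters describe a rule.** They are its mean pull towards consensus $\eta$, its mixing noise $\nu$, and its drift $\kappa$. Conservative rules have $\kappa=0$.

**Lemma 1.** For every local rule there are $\eta\in\mathbb R$ and $\nu,\kappa\ge0$ such that $\mathbb EW=I-\eta P$ and, for every fixed $Y\in\mathbb R^{n\times d}$:

- (a) $\mathbb E\|PWY\|^2=\rho\|PY\|^2$, where $\rho=(1-\eta)^2+\nu$;
- (b) the average of the rows of $WY$ has mean $\bar y$ and variance $\frac\kappa n\|PY\|^2$;
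- (c) $\mathbb Ec=0$, $\ \mathbb E\|c\|^2=n(n-1)\kappa$, and $\mathbb E\|W-\mathbb EW\|^2=(n-1)(\nu+\kappa)$;
- (d) $\mathbb E\|W\|^2=1+(n-1)(\rho+\kappa)\ge\frac n{s+1}$, and hence $\rho+\kappa\ge\frac1{4s}$.

**Pull costs either drift or noise.** This is the central step. Write $B_{ij}=|S_i\cap O_j|$.

**Lemma 2.** Suppose $2s^2\le n-2$. Let $\phi_j=|\{l: O_l^+\cap O_j^+=\emptyset\}|$ and $q=\binom{n-2-s}{s}/\binom{n-2}{s}$. Every local rule satisfies

$$\mathbb E\langle c,\phi\rangle=q\,\mathbb E\sum_i\sum_{j\in S_i}W_{ij}\,(1+B_{ij}-B_{ii}), \tag{3}$$

and consequently

$$|\eta|\le 5s\sqrt{n\kappa}+5\sqrt{p\nu}. \tag{4}$$

**The two optimal rules.**

**Lemma 3.** (a) EL-Local has $\rho\le\min\{1/s,\,0.7\}$ and $\kappa\le\frac{12}{(n-1)s^2}$. (b) EL-Witness has $\kappa=0$ and $\rho\le\frac K{1+K}$.

**From one round to many.** The next lemma gives the upper bound. The one after it shows that drift accumulates under every schedule.

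**Lemma 4.** Fix a local rule with $\rho<1$, and put $\zeta=\sigma+\mathcal H$,
$$C_1=\frac{\sigma^2}n+\frac{\kappa\zeta^2}{(1-\rho)^2},\qquad C_2=\frac{\rho\zeta^2}{(1-\rho)^2}.$$
Some constant step-size in $(0,1/L]$ gives error $\mathcal O\big(\sqrt{C_1\delta}+\sqrt[3]{C_2\delta^2}+\frac{\delta}{1-\rho}\big)$.

**Lemma 5.** Let $u>0$, $\tau<T$, $a_t\in[0,\frac14]$ and $A=\sum_{t<\tau}a_t\ge1$. Let $V_t,r_t\ge0$ satisfy $V_0=0$ and $V_{t+1}\ge(1-a_t)^2V_t+r_t$. If $\sum_{t\le\tau}V_t\le Tu$ and $V_\tau\le2u$, then $\sum_{t<\tau}\sqrt{r_t}\le4\sqrt{ATu}$.

### A.2 Proof of Theorem 1

**Upper bound.** Step-size zero gives error $\|\nabla F(x_0)\|^2\le2L\Delta_0$. Lemmas 3(a) and 4 give $\mathcal O(R_0+R_1)$ for EL-Local. If $\mathcal H^2\le\max\{\sigma^2,n\delta\}$, then $R_1\le R_0$ and we are done.

Otherwise $\zeta\le2\mathcal H$ and $\delta/p\le n\delta\le\mathcal H^2$, which implies $\delta/p\le R_2$. For EL-Witness, Lemma 3(b) gives
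$$\frac1{1-\rho}\le1+K=\mathcal O\Big(1+\frac1p\Big),\qquad \frac{\rho}{(1-\rho)^2}\le K(1+K)=\mathcal O\Big(\frac1s+\chi\Big).$$
Lemma 4 then yields $\mathcal O(R_0+R_2)$.

**Lower bound.** Fix a method with worst-case error $\varepsilon$, and let $\eta_t,\nu_t,\kappa_t,\rho_t$ be the parameters of its rule in round $t$. We may assume $\varepsilon<L\Delta_0/64$. Taking $f^{(i)}(x)=Lx^2/2$ and $x_0^2=2\Delta_0/L$, the term $t=0$ alone shows $\varepsilon\ge2\delta$. Put $\ell=L/8$ and $a_t=\ell\gamma_t\in[0,\frac14]$.

*Step 1: the step-sizes have a large sum.* Let $T_0=\lfloor T/2\rfloor$, $A_0=\sum_{t<T_0}a_t$ and $\mu=\ell/(2\max\{A_0,1\})$. Take $f^{(i)}(x)=\mu x^2/2$ with exact gradients and $x_0^2=2\Delta_0/\mu$.

Since rows sum to one, all nodes follow gradient descent. Since $\sum_{t<T_0}\gamma_t\mu\le\frac12$, we have $|x_t|\ge|x_0|/2$ for $t\le T_0$. Thus $\varepsilon\ge\mu\Delta_0/4=L\Delta_0/(64\max\{A_0,1\})$, which forces

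$$A_0\ge\frac{T\delta}{64\,\varepsilon}>1. \tag{5}$$

The remaining instances have $F(x)=\ell x^2/2$ and $x_0=0$. In each we rescale the models to a vector $z_t\in\mathbb R^n$, and set $e_t=\frac1n\mathbb E\|z_t\|^2$ and $V_t=\mathbb E\bar z_t^2\le e_t$. The error bound takes the form $\sum_{t<T}e_t\le Tu$, which also gives $\sum_{t<T}\sqrt{e_t}\le T\sqrt u$.

For each instance, choose $\tau\in[T_0,T-1]$ with $e_\tau\le2u$, and let $A=\sum_{t<\tau}a_t\ge A_0$. Sums over time below range over $t<\tau$.

*Step 2: noise.* Suppose $\sigma>0$. Let the stochastic gradients be $\ell x-\sigma\xi$, with independent uniform signs $\xi$. With $z=\ell x/\sigma$ and $u=\varepsilon/\sigma^2$,
$$z_{t+1}=W_t\big((1-a_t)z_t+a_t\xi_t\big).$$
Lemma 1(d) gives $e_{t+1}\ge a_t^2\,\mathbb E\|W_t\|^2/n\ge a_t^2/(s+1)$, so $A\le T\sqrt{2su}$. Lemma 1(b) gives $V_{t+1}\ge(1-a_t)^2V_t+a_t^2/n$, so $A\le16nTu$ by Lemma 5. Together with (5),
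$$\varepsilon=\Omega\Big(\sqrt[3]{\delta^2\sigma^2/s}+\sqrt{\delta\sigma^2/n}\Big).$$

*Step 3: heterogeneity.* Suppose $\mathcal H>0$. Fix $b\perp\mathbf 1$ with $\|b\|^2=n$, and take $f^{(i)}(x)=\ell x^2/2-\mathcal Hb_ix$ with exact gradients. With $z=\ell x/\mathcal H$ and $u=\varepsilon/\mathcal H^2$,
$$z_{t+1}=W_t\big((1-a_t)z_t+a_tb\big).$$
By induction, $\mathbb Ez_t=m_tb$ for scalars $m_t$. Put $Q_t=\frac1n\mathbb E\|Pz_t-m_tb\|^2$, so that $e_t=m_t^2+Q_t+V_t$. Just before aggregation, the mean coefficient and the expected disagreement per node are
$$m_t'=(1-a_t)m_t+a_t,\qquad D_t=(m_t')^2+(1-a_t)^2Q_t.$$
Lemma 1 gives the exact recursions

$$\begin{aligned} m_{t+1}&=(1-\eta_t)m_t',\\ Q_{t+1}&=(1-\eta_t)^2(1-a_t)^2Q_t+\nu_tD_t,\\ V_{t+1}&=(1-a_t)^2V_t+\kappa_tD_t. \end{aligned}\tag{6}$$

In particular, $e_{t+1}\ge(\rho_t+\kappa_t)D_t\ge D_t/(4s)$. Hence $a_t\le|m_t'|+|m_t|\le2\sqrt{se_{t+1}}+\sqrt{e_t}$, and $A\le3T\sqrt{su}$. By (5), $\varepsilon=\Omega(\sqrt[3]{\delta^2\mathcal H^2/s})$.

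We have now shown $\varepsilon=\Omega(R_0)$. If $2s^2\ge n-1$, then $\chi\le6/s$ and $R_2=\mathcal O(R_0)$, so the proof is complete.

*Step 4: the cost of independent sampling.* Assume $2s^2\le n-2$, and keep the instance of Step 3. We claim that

$$A\le\max\big\{6400\,s^2nTu,\ \ 800\min\{p,\sqrt p\}\,T\sqrt u\big\}. \tag{7}$$

With (5), the first alternative gives $\varepsilon=\Omega(R_1)$ and the second gives $\varepsilon=\Omega(R_2)$. It remains to prove (7), for which we may assume $A>16Tu$. Define
$$G=\sum|\eta_t|\sqrt{D_t},\qquad J=\sqrt{e_\tau}+\sum a_t\sqrt{e_t}.$$
By Cauchy–Schwarz, $a_t\le\frac14$ and $AT\ge1$,
$$J\le\sqrt{2u}+\tfrac12\sqrt{ATu}\le2\sqrt{ATu}\le A/2.$$
Summing $a_t=m_{t+1}-m_t+a_tm_t+\eta_tm_t'$ gives $A\le J+G$. Therefore $A\le2G$ and $J\le G$.

We bound $G$ through (4). For the drift, Lemma 5 and (6) give $\sum\sqrt{\kappa_tD_t}\le4\sqrt{ATu}$.

For the noise, $\nu_tD_t\le Q_{t+1}$ gives $\sum\sqrt{\nu_tD_t}\le T\sqrt u$. For a second bound, let $k_t=|1-\eta_t|(1-a_t)\sqrt{Q_t}$. Then
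$$\nu_tD_t=Q_{t+1}-k_t^2\le2\sqrt{Q_{t+1}}\big(\sqrt{Q_{t+1}}-k_t\big),\qquad k_t\ge(1-a_t)\sqrt{Q_t}-|\eta_t|\sqrt{D_t}.$$
Telescoping with the second inequality gives $\sum(\sqrt{Q_{t+1}}-k_t)\le J+G\le2G$. Cauchy–Schwarz with the first then gives $\sum\sqrt{\nu_tD_t}\le2(GT\sqrt u)^{1/2}$.

Multiplying (4) by $\sqrt{D_t}$ and summing, we obtain
$$G\le20s\sqrt{nATu}+5\sqrt p\,\min\big\{T\sqrt u,\ 2(GT\sqrt u)^{1/2}\big\}.$$
If the first term is at least $G/2\ge A/4$, then $A\le6400s^2nTu$. Otherwise the second term is at least $G/2$, so both $G\le10\sqrt p\,T\sqrt u$ and $G\le400p\,T\sqrt u$ hold. Since $A\le2G$, this proves (7). ∎

### A.3 Proof of Theorem 2

The bound for EL-Witness is Lemma 3(b). For any conservative rule, $\kappa=0$, so $\rho\ge1/(4s)$ by Lemma 1(d). If $2s^2\ge n-1$, this already implies (a), and (b) is trivial. Assume $2s^2\le n-2$, so that $\lambda\le\frac12$ and $n\ge4$.

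**a)** By (4), $\rho\ge(1-\eta)^2+\eta^2/(25p)\ge1/(1+25p)$. Hence $\rho/(1-\rho)\ge1/(25p)$.

**b)** We have $c=0$ and $\mathbb E\sum_{i\ne j}W_{ij}=(n-1)\eta$. So (3) becomes
$$(n-1)\eta=\mathbb E\sum_i\sum_{j\in S_i}W_{ij}(B_{ii}-B_{ij}).$$
For a nonnegative rule, replacing $B_{ij}$ by $\beta_i:=0$ can only increase the right side. For a header-free rule, we may replace $B_{ij}$ by its conditional mean given $(\omega,S_i,O_i)$, which is $\beta_i:=(s-1)(|S_i|-1)_+/(n-2)\le\theta|S_i|$. In both cases,
$$(n-1)\eta\le\mathbb E\sum_i(1-W_{ii})(B_{ii}-\beta_i).$$

Since $B_{ii}\sim\mathrm{Bin}(s,\theta)$ and $\mathbb E|S_i|^2\le2s^2$, we have $\mathbb E(B_{ii}-\beta_i)^2\le\lambda+3\lambda^2\le\frac52\lambda$. Put $v=\eta^2+\nu$. Lemma 1 gives $\mathbb E\|W-I\|^2=(n-1)v$, so Cauchy–Schwarz yields $\eta\le2\sqrt{\lambda v}$. Finally,
$$1-\rho=2\eta-v\le4\sqrt{\lambda v}-v\le4\lambda.\qquad∎$$

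## B Proof of the Main Lemmas

### B.1 Proof of Lemma 1

A matrix that commutes with all permutation matrices and annihilates $\mathbf 1$ is a multiple of $P$. Conditions 1 and 3 therefore let us define $\eta,\rho,\kappa$ by
$$\mathbb E[I-W]=\eta P,\qquad \mathbb E[W^\top PW]=\rho P,\qquad \mathbb E[cc^\top]=n\kappa P.$$
Set $\nu=\rho-(1-\eta)^2$. Then $(n-1)\nu=\mathbb E\|P(W-\mathbb EW)\|^2\ge0$, and (a) holds. Also $\mathbb Ec=0$, and the average of the rows of $WY$ is $\bar y+Y^\top c/n$, which gives (b).

The identities in (c) and (d) follow by taking traces and using
$$\|W\|^2=\|PW\|^2+1+\|c\|^2/n,\qquad \|\mathbb EW\|^2=1+(n-1)(1-\eta)^2.$$
Row $i$ sums to one and is supported on $S_i^+$, so its squared norm is at least $1/|S_i^+|$. Since $\sum_i|S_i^+|=n(s+1)$, convexity gives $\|W\|^2\ge n/(s+1)$. Thus $\rho+\kappa\ge\frac{1-\theta}{s+1}\ge\frac1{4s}$. ∎

### B.2 Proof of Lemma 2

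**The identity.** Because rows sum to one,
$$\langle c,\phi\rangle=\sum_i\sum_{j\in S_i}W_{ij}(\phi_j-\phi_i).$$
Condition on $\mathcal V_i$, which fixes row $i$, and let $j\in S_i^+$. We examine which nodes $l$ are counted by $\phi_j$.

- If $l\in S_i^+$, then $i\in O_l^+\cap O_j^+$, so $l$ is not counted.
- If $l\in O_j^+$, then $l\in O_l^+\cap O_j^+$, so $l$ is not counted.
- For any other $l$, the set $O_l$ is conditionally uniform among the $s$-subsets of $[n]\setminus\{l,i\}$. It avoids the $s$-set $O_j^+\setminus\{i\}$ with probability $q$.

Consequently,
$$\mathbb E[\phi_j\mid\mathcal V_i]=q\big(n-|S_i^+|-(s+1)+|S_i^+\cap O_j^+|\big).$$
The last intersection has size $2+B_{ij}$ for $j\in S_i$, and size $1+B_{ii}$ for $j=i$. Subtracting proves (3).

**The inequality.** Rewrite (3) as

$$(n-1)\eta=q^{-1}\,\mathbb E\langle c,\phi-\mathbb E\phi\rangle-\mathbb E\sum_i\sum_{j\in S_i}W_{ij}(B_{ij}-B_{ii}). \tag{8}$$

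A union bound gives $q\ge1-s^2/(n-2)\ge\frac12$. We need three second-moment estimates.

First, given $O_j$, the variable $\phi_j$ is binomial with $n-s-1$ trials. Its failure probability does not depend on $O_j$ and is at most $(s+1)\theta$. Hence $\operatorname{Var}\phi_j\le s(s+1)\le2s^2$.

Second, for $i\ne j$, the entry $W_{ij}$ vanishes outside an event of probability $\theta\le\frac12$. So $(\mathbb EW_{ij})^2\le\frac12\mathbb EW_{ij}^2$, and Lemma 1(c) gives $\sum_{i\ne j}\mathbb EW_{ij}^2\le2(n-1)(\nu+\kappa)$.

Third, condition on $j\in S_i$. Then $B_{ij}\sim\mathrm{Bin}(s-1,\theta)$, and $B_{ii}$ is the sum of $\mathbf 1[j\in O_i]$ and a variable stochastically dominated by $\mathrm{Bin}(s,\theta)$. Using $\theta\le\lambda\le\frac12$,
$$\mathbb E[(B_{ij}-B_{ii})^2\mid j\in S_i]\le(\lambda+\lambda^2)+2\theta+2(\lambda+\lambda^2)\le7\lambda.$$
Summing over links gives $\mathbb E\sum_i\sum_{j\in S_i}(B_{ij}-B_{ii})^2\le7np$.

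Now apply Cauchy–Schwarz to both terms of (8). Since $n/(n-1)\le\frac43$,
$$|\eta|\le3.3\,s\sqrt{n\kappa}+4.4\sqrt{p(\nu+\kappa)}.$$
Since $p\le s/2\le ns^2/8$, this implies (4). ∎

### B.3 Proof of Lemma 3

**EL-Local.** For $Z\sim\mathrm{Bin}(m,\theta)$, shifting the index in the binomial sum gives

$$\mathbb E\frac1{(Z+1)\cdots(Z+r)}\le\frac1{\theta^r(m+1)\cdots(m+r)}. \tag{9}$$

Here $|S_i|\sim\mathrm{Bin}(n-1,\theta)$, and Lemma 1(d) gives $\rho\le\mathbb E[1/|S_i^+|]$. This is at most $1/s$ by (9). It is also at most $\frac12+\frac12\Pr(S_i=\emptyset)\le\frac12+\frac1{2e}<0.7$.

For the drift, write $c_j=\sum_{i\in O_j^+}1/|S_i^+|-1$ and condition on $O_j$. By symmetry, the conditional mean equals $\mathbb Ec_j=0$.

We use three facts from [18]. The indicators of a uniform subset of fixed size are negatively associated. So is a union of independent negatively associated families. Nonincreasing functions of disjoint subfamilies of such a family have nonpositive covariance. Applied to the indicators $\mathbf 1[i\in O_l]$ with $l\ne j$, these facts show that the $s+1$ summands of $c_j$ have nonpositive conditional covariances.

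Each summand has the form $\psi(Z)$, where $\psi(z)=1/(z+1)$ or $1/(z+2)$, and $Z\sim\mathrm{Bin}(m,\theta)$ with $m\ge n-2$. In both cases,
$$(\psi(z+1)-\psi(z))^2\le\frac{6}{(z+1)(z+2)(z+3)(z+4)}.$$
The Efron–Stein inequality and (9) give, with $Z'\sim\mathrm{Bin}(m-1,\theta)$,
$$\operatorname{Var}\psi(Z)\le m\theta\,\mathbb E(\psi(Z'+1)-\psi(Z'))^2\le\frac{6}{\theta^3(m+1)^3}\le\frac6{s^3}.$$
Thus $\mathbb Ec_j^2\le6(s+1)/s^3\le12/s^2$, and Lemma 1(c) gives the bound on $\kappa$.

**EL-Witness.** We have $W=I+hU$, where $U=\sum(\mathbf e_j-\mathbf e_i)(\mathbf e_l-\mathbf e_j)^\top$. The sum runs over witnessed triples $(l,j,i)$, and the $\mathbf e_i$ are the standard basis vectors. Since $\mathbf 1^\top U=0$, we have $\kappa=0$. Expanding the product gives, for nodes $a\ne b$,
$$U_{ab}=\mathbf 1[a\in O_b]\,\big(|O_a\cap O_b^+|+|S_b\cap S_a^+|-|O_b\cap S_a|\big),$$
$$U_{aa}=-\sum_{l\ne a}\mathbf 1[a\in O_l]\,\big(|O_a\cap O_l^+|+\mathbf 1[l\in O_a]\big).$$

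Condition on a value of $O_b$ containing $a$. The three counts in $U_{ab}$ are then distributed as follows.

- The first is hypergeometric with mean $\lambda$.
- The second is a sum of independent indicators with mean $\theta+\frac{s(s-1)}{n-1}=\lambda$.
- The third is $\mathrm{Bin}(s-1,\theta)$.

Each has variance at most its mean, and hence second moment at most $\lambda+\lambda^2$. For nonnegative numbers, $(x+y-z)^2\le2x^2+2y^2+z^2$. Therefore $\sum_{b\ne a}\mathbb EU_{ab}^2\le5p(1+\lambda)$.

On the diagonal, $\mathbb EU_{aa}=-s(\lambda+\theta)=-(p+\lambda)$. Given $O_a$, the summands of $U_{aa}$ are independent, and the conditional mean of their sum does not depend on $O_a$. Each summand is at most $2\cdot\mathbf 1[a\in O_l]\,|O_a\cap O_l^+|$ in absolute value. Hence $\operatorname{Var}U_{aa}\le4p(1+\lambda)$.

By Lemma 1,
$$\eta=\frac{hn(p+\lambda)}{n-1}=\frac1{1+K},\qquad \nu\le\frac{9h^2np(1+\lambda)}{n-1}\le\frac{9(1+\lambda)}{p}\,\eta^2=K\eta^2.$$
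It follows that $\rho\le(1-\eta)^2+K\eta^2=K/(1+K)$. ∎

### B.4 Proof of Lemma 4

Take $0<\gamma\le(1-\rho)/(4L)$. Let $X_t$ and $Y_t$ be the models before and after the gradient step of round $t$. Put $\Xi_t=\frac1n\mathbb E\|PX_t\|^2$ and $\Xi_t'=\frac1n\mathbb E\|PY_t\|^2$.

Compare each stochastic gradient with $\nabla f^{(i)}(\bar x_t)$. Assumptions 1–3, Minkowski's inequality and Lemma 1(a) give
$$\sqrt{\Xi_t'}\le(1+\gamma L)\sqrt{\Xi_t}+\gamma\zeta,\qquad \Xi_{t+1}=\rho\,\Xi_t'.$$
Since $\Xi_0=0$ and $(1+\gamma L)\sqrt\rho\le1-(1-\rho)/4$, for all $t$ we have
$$\Xi_t'\le\frac{16\gamma^2\zeta^2}{(1-\rho)^2},\qquad \Xi_t\le\frac{16\rho\gamma^2\zeta^2}{(1-\rho)^2}.$$

Let $v_t=\frac1n\sum_i\nabla f^{(i)}(x_t^{(i)})$, so that $\mathbb E\|v_t-\nabla F(\bar x_t)\|^2\le L^2\Xi_t$. By smoothness and $\gamma L\le1$,
$$\begin{aligned}\mathbb EF(\bar y_t)&\le\mathbb E\Big[F(\bar x_t)-\gamma\langle\nabla F(\bar x_t),v_t\rangle+\frac\gamma2\|v_t\|^2\Big]+\frac{L\gamma^2\sigma^2}{2n}\\&\le\mathbb EF(\bar x_t)-\frac\gamma2\mathbb E\|\nabla F(\bar x_t)\|^2+\frac{\gamma L^2}2\Xi_t+\frac{L\gamma^2\sigma^2}{2n}.\end{aligned}$$
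Lemma 1(b) gives $\mathbb EF(\bar x_{t+1})\le\mathbb EF(\bar y_t)+\frac L2\kappa\,\Xi_t'$. Moreover,
$$\frac1n\sum_i\mathbb E\|\nabla F(x_t^{(i)})\|^2\le2\mathbb E\|\nabla F(\bar x_t)\|^2+2L^2\Xi_t.$$
Summing over $t<T$ bounds the error by
$$\frac{4\delta}{\gamma L}+32C_1\gamma L+64C_2(\gamma L)^2.$$
Choose $\gamma L=\min\{(1-\rho)/4,\ \sqrt{\delta/C_1},\ \sqrt[3]{\delta/C_2}\}$, omitting any term with a zero denominator. ∎

### B.5 Proof of Lemma 5

Put $w_t=V_t+u$. Then $w_{t+1}\ge(1-2a_t)w_t+r_t$. We use $1-x\le-\ln x$ for $x>0$, and $-\ln(1-2a)\le4a$ for $a\in[0,\frac14]$, to get
$$\frac{r_t}{w_{t+1}}\le1-\frac{(1-2a_t)w_t}{w_{t+1}}\le\ln\frac{w_{t+1}}{w_t}+4a_t.$$
Since $w_\tau/w_0\le3$, summing gives $\sum_{t<\tau}r_t/w_{t+1}\le\ln3+4A\le6A$. Also $\sum_{t<\tau}w_{t+1}\le2Tu$. By Cauchy–Schwarz,
$$\sum_{t<\tau}\sqrt{r_t}\le\sqrt{12ATu}\le4\sqrt{ATu}.\qquad∎$$
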